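\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\Ot}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ov}{\operatorname{over}}

\title{Predictive Flows in Near-Linear Work\\ and Depth Near-Linear in the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predicted flow with $\ell_1$ error $\eta$ can be turned into a maximum flow of an $m$-edge network in $O(m\eta)$ time. Maximum flow can now also be solved from scratch in near-linear time, but by a sequential algorithm. We show that a prediction makes near-linear work compatible with low parallel depth: given $\eta$, an exact maximum flow can be found with $\Ot(m)$ work and $\Ot(\eta)$ depth. We also give a deterministic warm-started Ford-Fulkerson algorithm that reduces the factor $\eta$ to $\sqrt\eta$. A randomized variant runs in expected linear time on grid networks, even for polynomially large error.
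\end{abstract}

\section{Introduction}

Many applications solve maximum flow repeatedly on networks that resemble one another. Earlier solutions then supply a \textbf{prediction} of the next one, which can be used to \textbf{warm-start} the computation. Davies, Moseley, Vassilvitskii and Wang \cite{DMVW} proved that a prediction at $\ell_1$ distance $\eta\ge1$ from an optimal flow yields an optimal flow in time $O(\min\{m\eta,T\})$. Here $m$ is the number of edges and $T$ is the worst-case time of the chosen Ford-Fulkerson implementation. The prediction need not be feasible.

Algorithms without predictions have since improved. Wice \cite{Wice} recently gave a randomized algorithm that takes $m\log^{O(1)}m$ time for polynomially bounded capacities. This is faster than $m\eta$ once the error exceeds a power of $\log m$, and it leaves only logarithmic factors for a prediction to save in sequential time. However, it performs a near-linear number of steps one after another. The best parallel algorithm that we know of with comparable work takes $\Ot(m+n^{1.5})$ work and $\Ot(\sqrt n)$ depth on $n$ nodes \cite{BGJV}.

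We ask whether a prediction can still give a polynomial speed-up. We show that it can: the factor $\eta$ can be removed from the work and paid only in the depth.

\subsection{Our contributions}

Let $G=(V,E)$ have $n$ nodes, $m$ edges and integral capacities, and let $\mathcal F^*$ be its set of integral maximum $s$--$t$ flows. As in \cite{DMVW}, a prediction is any $\widehat f\in\mathbb Z_{\ge0}^E$, and its error is $\eta=\min_{f^*\in\mathcal F^*}\|\widehat f-f^*\|_1$.

\medskip\noindent\textbf{Warm-starting in parallel\quad}
Our main result is the following. Throughout, $\Ot$ hides powers of $\log(m+k)$.

\begin{thm}\label{thm:main}
Given $G$, $\widehat f$ and an integer $k\ge\max\{1,\eta\}$, Algorithm \ref{alg:warm} returns a maximum flow with high probability, using $\Ot(m)$ work and $\Ot(k)$ depth.
\end{thm}

Up to logarithmic factors, the work improves on \cite{DMVW} by a factor $\eta$ and is optimal. It is polynomially smaller than the work of \cite{BGJV} on sparse networks. For $k\le n^{1/2-\Omega(1)}$ the depth is also polynomially smaller, at every density.

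If no bound on $\eta$ is known, we try $k=1,2,4,\dots$ and keep the best feasible flow found. That flow is maximum with high probability after $\Ot(m)$ work and $\Ot(\eta+1)$ depth. Thus $k$ serves only as a stopping rule. Such a rule seems necessary: the zero prediction has error $0$ exactly when $t$ is unreachable from $s$, so stopping unaided within these bounds would solve directed reachability in near-linear work and polylogarithmic depth.

\medskip\noindent\textbf{A faster warm-started Ford-Fulkerson\quad}
For very small errors, the logarithmic factors in Theorem \ref{thm:main} outweigh $\eta$. We improve this range with a deterministic augmenting-path algorithm that needs no bound on $\eta$.

\begin{thm}\label{thm:seq}
Algorithm \ref{alg:seq} finds a maximum flow in time $O(m(1+\sqrt\eta)+\eta\log n)$.
\end{thm}

The bound is $O(m\sqrt\eta)$ for $1\le\eta\le(m/\log n)^2$, and it is $O(m\eta)$ for all $\eta\ge1$. Alternating the algorithm's steps with a cold start also gives the bound $O(T)$. So Theorem \ref{thm:seq} strengthens the run-time bound of \cite{DMVW} under the same hypotheses.

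\medskip\noindent\textbf{Linear time on grids\quad}
The application in \cite{DMVW} is image segmentation, where $G-\{s,t\}$ is a two-dimensional grid. There we obtain linear time for polynomially large errors, with no assumption on the capacities.

\begin{thm}\label{thm:grid}
Suppose that $G$ has no parallel edges and $G-\{s,t\}$ is a two-dimensional grid with given coordinates. Then a maximum flow can be found in expected time $O(m+m^{2/3}\eta^{3/2})$, without knowing $\eta$. This is $O(m)$ for $\eta\le m^{2/9}$.
\end{thm}

\subsection{Related work}

Dinitz et al.\ \cite{DILMV} used predictions to speed up bipartite matching. Independently of \cite{DMVW}, Polak and Zub \cite{PZ} obtained $O(m\eta)$ time for predictions that conserve flow. Davies, Vassilvitskii and Wang \cite{DVW} warm-start push-relabel in $O(\eta n^2)$ time, under a finer error measure. We use the same predictions and error as \cite{DMVW}, so their learning guarantee applies unchanged.

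Without predictions, Chen et al.\ \cite{CKLPPS} achieved $m^{1+o(1)}$ time. The fastest deterministic bound that we know of on sparse networks is $m\exp(O(\log^{5/6}m\log\log m))$ \cite{BCKLMPS}. Theorem \ref{thm:seq} improves on it for $\eta\le\exp(\log^{5/6}m)$. Parallel algorithms for flows along short paths were given by Cohen \cite{Cohen} and by Haeupler, Hershkowitz and Saranurak \cite{HHS}. They pay a polynomial in the path length in both work and depth.

The closest work in technique is that of Wice \cite{Wice}. We take from it the idea that one static congestion approximator suffices for a long interior-point step, because the step has small $\ell_1$ norm and a coordinate method can visit coordinates at different rates. We use edges as coordinates, as do Sidford and Tian \cite{ST}. Our iteration combines an extragradient step \cite{Nem} with random extrapolation \cite{CERS,AFC}. Doubling a radius is familiar from parameter-free online learning \cite{SM}, and weighting a dual variable by the adjacent primal mass is inspired by Sherman's area convexity \cite{She17}. Our addition is a way to cap all visiting rates at $\Ot(k)$ while losing less than one unit of flow.

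Theorem \ref{thm:seq} uses the phase-counting argument of Even and Tarjan \cite{ET}. Its length function is related to those of Gabow and Tarjan \cite{GT}, Goldberg and Rao \cite{GR}, and Lahn and Raghvendra \cite{LR}. Theorem \ref{thm:grid} uses the shifting technique of Hochbaum and Maass \cite{HM}.

\subsection{Organization and preliminaries}

Section \ref{sec:par} proves Theorem \ref{thm:main} assuming one subroutine, which is given in Section \ref{sec:dir}. Section \ref{sec:seq} proves Theorems \ref{thm:seq} and \ref{thm:grid} and can be read independently.

\medskip\noindent\textbf{Model\quad}
Work is the number of operations of a PRAM algorithm, and depth is its parallel time. In Theorem \ref{thm:main}, arithmetic on real numbers has unit cost; we do not analyze bit precision. We write $z_+=\max\{z,0\}$, and $\clip_D(z)$ for the point of the interval $D$ nearest to $z$.

\medskip\noindent\textbf{Network flow\quad}
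For a vector $g$ on the arcs, $(Bg)(v)$ is its net outflow at $v$. The value of a flow is its net outflow at $s$. A \textbf{routing} of a demand vector $d$ is a real vector $0\le g\le c$ with $Bg=d$, and its \textbf{volume} is $\|g\|_1$. For a node set $C$, let $\partial C$ be the set of arcs with exactly one end in $C$. For a vector $z$ and an index set $X$, let $z(X)=\sum_{i\in X}z_i$.

We delete loops and edges of capacity zero, and keep only the weakly connected component of $s$. If it does not contain $t$, the zero flow is optimal. For $0\le f\le c$, the residual network $G_f$ has the usual arcs of positive residual capacity. For $g$ on $G_f$, we write $f\oplus g$ for the result of sending $g$.

Fix $f^*\in\mathcal F^*$ nearest to $\widehat f$, and let $f^0=\min\{\widehat f,c\}$ coordinatewise. Then $\|f^0-f^*\|_1\le\eta$. For any $0\le f\le c$, the positive and negative parts of $f^*-f$ form a vector $g$ on $G_f$ with $f\oplus g=f^*$ and volume $\|f^*-f\|_1$.

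\medskip\noindent\textbf{Cited tools\quad}
We use the parallel congestion approximator of Agarwal et al.\ together with the routing algorithm of Sherman, which they implement in parallel.

\begin{thm}[\cite{AKL,She13}]\label{thm:tree}
There are integers $\alpha,h=\log^{O(1)}m$ for which the following holds. Let a connected undirected graph have $m$ edges, oriented arbitrarily, and positive weights $w$ with polynomially bounded ratios. In $\Ot(m)$ work and $\Ot(1)$ depth one can build a rooted tree with at most $h/2$ levels whose leaves are the nodes of the graph. Identify each tree node with its set of leaves, and let $\mathcal C$ be the family of these sets other than $V$.

With probability at least $1-1/m$, the tree has this property: given any $\rho$ with $\rho(V)=0$ and $|\rho(C)|\le w(\partial C)$ for all $C\in\mathcal C$, one can compute $r$ with $Br=\rho$ and $|r_e|\le\alpha w_e$ for all $e$, in $\Ot(m)$ work and $\Ot(1)$ depth.
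\end{thm}

We suppress tree nodes with one child. Then $|\mathcal C|\le2m$, and each arc lies in $\partial C$ for at most $h$ sets $C$. The second tool is needed only when $k>m$ or $m$ is bounded by a constant.

\begin{thm}[{\cite[Theorem 2.1]{Wice}}]\label{thm:wice}
For integral capacities, costs and demands of magnitude at most $U$, one can find an integral minimum-cost flow, or certify infeasibility, in expected time $(m+n)\log^{O(1)}(n+U)$.
\end{thm}

\section{Warm-start in Parallel}\label{sec:par}

We keep the two stages of \cite{DMVW}: first restore feasibility, then maximize the value. Both reduce to finding a routing of small volume.

\begin{thm}\label{thm:route}
Let $H$ be a weakly connected loopless network with $m$ arcs, positive integral capacities $c$, and integral demands $d$ that sum to zero. Let $k\ge1$ be an integer. There is an algorithm $\textsc{Route}(H,d,k)$, with $\Ot(m)$ work and $\Ot(k)$ depth, that either reports failure or returns an integral routing of $d$ with volume at most $3000k$. If $d$ has a routing of volume at most $k$, it succeeds with probability at least $1/2$.
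\end{thm}

\begin{alg}[Parallel warm-start]\label{alg:warm}
Each call to \textsc{Route} is repeated $\Theta(\log(m+k))$ times, and succeeds if any repetition does.
\begin{enumerate}
\item Merge $s$ and $t$ in $G_{f^0}$ and drop loops. Call \textsc{Route} on this network with demands $-Bf^0$ and bound $k$. Let $f^1=f^0\oplus g$ for the returned routing $g$. Stop if the call fails.
\item By binary search, find the largest integer $D\in[0,3001k]$ for which the call $\textsc{Route}(G_{f^1},D(\mathbf 1_s-\mathbf 1_t),3001k)$ succeeds. Return $f^1\oplus g'$ for its routing $g'$.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The difference $f^*-f^0$ gives a routing of volume at most $k$ in step 1. So with high probability $f^1$ is a feasible flow and $\|f^1-f^*\|_1\le3001k$. Let $D^*\le3001k$ be the difference between the values of $f^*$ and $f^1$. For $0\le D\le D^*$, scaling down $f^*-f^1$ gives a routing of volume at most $3001k$, so the call succeeds with high probability. For $D>D^*$ there is no routing, so it fails. The search therefore finds $D^*$ after $\Ot(1)$ calls.
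\end{proof}

We now describe \textsc{Route}. We report failure if $\|d\|_1>2k$, and we truncate all capacities at $k$. If $k>m$, or if $m$ is below a suitable constant, we apply Theorem \ref{thm:wice} with unit costs, stop it at twice its expected time bound, and check the volume. The depth is then at most the work, which is $\Ot(k)$. From now on $k\le m$.

Set
\begin{gather*}
M=\frac mk,\qquad \epsilon=\frac1{8\alpha},\qquad I=\lceil\log_2k\rceil+8,\qquad L=24(J+3),\\
K=\frac{16hL}{\epsilon},\qquad Y=4000hLm,\qquad \gamma=\frac M{8hY},\qquad a=\frac\gamma K,\qquad N=\frac La .
\end{gather*}
Here $J$ is an integer with $2^J\ge\max\{4mk(8/3)^I,\ 2Ymk,\ 1/\gamma\}$. The right side is at most $(J+3)m^{O(1)}$, so we can take $J=O(\log m)$. Since $1/\gamma=32000h^2Lk$, the number $N$ is an integer and $N=\Ot(k)$.

The algorithm maintains a vector $0<x<c$ that need not meet the demands. For the current $x$ and a family $\mathcal C$, write
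\[
w_e=\min\{x_e,c_e-x_e\},\qquad b=d-Bx,\qquad
\ov(\rho)=\sum_{C\in\mathcal C}\bigl(|\rho(C)|-2\epsilon w(\partial C)\bigr)_+ .
\]

\begin{alg}[\textsc{Route}]\label{alg:route}
Start with $x_e=k/(2m)$ for all $e$, and perform $I$ phases.
\begin{enumerate}
\item Build the family $\mathcal C$ of Theorem \ref{thm:tree} for the weights $w$.
\item Compute a direction $\bar q$ by Algorithm \ref{alg:dir}, and let $\rho=b-B\bar q$.
\item Trim $\rho$ to $\rho'$ by Lemma \ref{lem:trim}. Use Theorem \ref{thm:tree} to find $r$ with $Br=\rho'$ and $|r_e|\le2\epsilon\alpha w_e=w_e/4$.
\item Replace $x$ by $x'=x+(\bar q+r)/2$.
\end{enumerate}
Abort if a use of Theorem \ref{thm:tree} does not deliver the stated output. After the last phase, round $x$ by Lemma \ref{lem:round} if its hypotheses hold, and report failure otherwise.
\end{alg}

\subsection{Routing algorithm analysis}

Fix a routing $g^*$ of volume at most $k$. It is used only in the analysis. Define
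\[
\Gamma(x)=\sum_e\Bigl(\frac{g^*_e}{x_e}+\frac{c_e-g^*_e}{c_e-x_e}\Bigr),\qquad
\Lambda(x)=2m+M\|x\|_1+\Gamma(x).
\]
For the current $x$, and for $q$ with $0\le x+q\le c$, define the nonnegative convex function
\[
W(q)=M\|x+q\|_1+\tfrac12\Gamma(x+q/2).
\]
The potential $\Lambda$ controls the work of a phase, and $W$ controls the next value of $\Lambda$. We prove the following in Section \ref{sec:dir}.

\begin{lemma}\label{lem:dir}
Suppose that $w_e\ge(3/8)^I/(2m)$ for all $e$, and let $Z=3m+\Lambda(x)/24$. Algorithm \ref{alg:dir} has depth $\Ot(k)$ and expected work $\Ot(Z)$. It returns $\bar q$ with $0\le x+\bar q\le c$ and
\[
\E\,W(\bar q)\le Z,\qquad \E\,\ov(b-B\bar q)\le 3LZ/Y .
\]
The depth bound and the inequalities $0\le x+\bar q\le c$ hold even if no $g^*$ exists.
\end{lemma}

\noindent\textbf{Trimming and rounding\quad}
The direction may overload some cuts. We discard the responsible demand and leave it for later.

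\begin{lemma}\label{lem:trim}
Given $\rho$ with $\rho(V)=0$, in $\Ot(m)$ work and $\Ot(1)$ depth we can find $\rho'$ with $\rho'(V)=0$, $\ov(\rho')=0$ and $\|\rho-\rho'\|_1\le h\ov(\rho)$.
\end{lemma}

\begin{proof}
Process the tree from the leaves up. Let $S_C=\rho(C)$ at a leaf, and otherwise let $S_C$ be the sum of $s_{C'}$ over the children $C'$ of $C$. Let $s_C$ be $S_C$ clipped to $[-2\epsilon w(\partial C),2\epsilon w(\partial C)]$. In particular $s_V=0$.

Let $O_C$ be the part of $\ov(\rho)$ contributed by $C$ and its descendants. Both clipping and distance to an interval are $1$-Lipschitz. So induction gives $|s_C-\rho(C)|\le O_C$ and $|S_C-s_C|\le O_C$.

Now go from the root down, starting with $s'_V=0$. Given $s'_C$ between $0$ and $s_C$, multiply those children's values $s_{C'}$ that have the sign of $S_C$ by a common factor in $[0,1]$, so that all the children's values sum to $s'_C$. This is possible because $s'_C$ lies between $0$ and $S_C$. Call the resulting values $s'_{C'}$. Then
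\[
\sum_{C'}|s_{C'}-s'_{C'}|=|S_C-s_C|+|s_C-s'_C|.
\]
Let $\rho'$ be $s'$ on the leaves, so that $\rho'(C)=s'_C$ for all $C$. Summing the identity over the tree gives $\|\rho-\rho'\|_1=\sum_C|S_C-s_C|\le\sum_CO_C\le h\ov(\rho)$.
\end{proof}

The final step is the rounding method of Cohen \cite{Cohen}.

\begin{lemma}\label{lem:round}
Suppose that $0\le x\le c$, $\|d-Bx\|_1\le1/4$ and $\|x\|_1\le704k$. Then in $\Ot(m)$ work and $\Ot(1)$ depth we can find an integral routing of $d$ with volume at most $3000k$.
\end{lemma}

\begin{proof}
Round $x$ down to multiples of $2^{-j_0}$, where $j_0=\lceil\log_2(8m)\rceil$. Now $\|d-Bx\|_1\le1/2$. Add a new node of demand zero, and carry each node's discrepancy on a new unit-capacity arc to or from it. Give new arcs cost $1$ and old arcs cost $1/(3000k)$. All demands are met, and the total cost is below $1$.

For $j=j_0,\dots,1$, consider the arcs whose flow is an odd multiple of $2^{-j}$. The demands are integral, so every node meets an even number of them. Pair them up at each node, and use pointer jumping to obtain closed trails. Send $2^{-j}$ around each trail in a direction that does not increase the cost. This respects the integral capacities and makes all flows multiples of $2^{-j+1}$.

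The final flow is integral and costs less than $1$. So it uses no new arc and has volume below $3000k$.
\end{proof}

\noindent\textbf{Correctness and running time\quad}
Each phase roughly halves the unmet demand, while the expectation of $\Lambda$ stays $O(m)$.

\begin{proof}[Proof of Theorem \ref{thm:route}]
Consider one phase, and let $p=x+\bar q/2$. Both $p_e$ and $c_e-p_e$ are at least $w_e/2$, and $|x'_e-p_e|\le w_e/8$. Hence
\[
x'\ge\tfrac34p,\qquad c-x'\ge\tfrac34(c-p),\qquad x'\le\tfrac58x+\tfrac12(x+\bar q).
\]
So each weight keeps at least $3/8$ of its value in a phase. Initially $w_e\ge1/(2m)$. Thus Lemma \ref{lem:dir} always applies, and the weights have polynomially bounded ratios.

After an abort, we define $\Lambda$ and $b$ to be zero, which preserves the upper bounds below. The displayed inequalities give $\Lambda(x')\le2m+\frac58\Lambda(x)+3W(\bar q)$. By Lemma \ref{lem:dir},
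\[
\E[\Lambda(x')\mid x]\le11m+\tfrac34\Lambda(x).
\]
Initially $\Gamma(x)\le4m$ and $M\|x\|_1=m/2$. So $\E\Lambda\le44m$ and $\E Z\le5m$ throughout.

The new unmet demand is $d-Bx'=b/2+(\rho-\rho')/2$. By Lemmas \ref{lem:dir} and \ref{lem:trim},
\[
\E\|\rho-\rho'\|_1\le15hLm/Y<1/256 .
\]
Initially $\|b\|_1\le3k$. After the last phase, therefore,
\[
\E\|d-Bx\|_1\le3k\,2^{-I}+1/256\le1/64,\qquad \E\|x\|_1\le44m/M=44k .
\]
By Markov's inequality, each of the two norm bounds in Lemma \ref{lem:round} fails with probability at most $1/16$. An abort has probability at most $I/m\le1/16$.

The depth is $\Ot(k)$ and the expected work is $\Ot(m)$. We report failure if the work exceeds $16$ times this bound. This adds at most $1/16$ to the failure probability, and enforces the work bound even when no $g^*$ exists.
\end{proof}

\section{Directions via Doubling Radii}\label{sec:dir}

We now prove Lemma \ref{lem:dir}. Fix $x$ and $\mathcal C$, and write $\Lambda=\Lambda(x)$. Let $A$ be the matrix with $(Aq)_C=(Bq)(C)$. Its entries lie in $\{0,\pm1\}$, and each column has at most $h$ nonzero entries. Let $\beta_C=b(C)$, and define
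\[
\ell_e=M+\frac1{w_e},\qquad D_e=[-x_e,\ c_e-x_e],\qquad u=g^*-x .
\]
Then $u_e\in D_e$ and $Au=\beta$. Since $|u_e|/w_e\le1+g^*_e/x_e+(c_e-g^*_e)/(c_e-x_e)$ and $M\|g^*\|_1\le m$,
\begin{equation}\label{eq:short}
\sum_e\ell_e|u_e|\le\Lambda,\qquad \sum_e\ell_ew_e\le\Lambda .
\end{equation}

The algorithm cannot evaluate $W$, which depends on $g^*$. It uses instead the vector
\[
\phi(q)_e=M-\frac1{2x_e+q_e}+\frac1{2(c_e-x_e)-q_e}.
\]
For $q_e\in D_e$ we have $|\phi(q)_e|\le\ell_e$. With $p=x+q/2$, direct calculation gives
\[
\phi(q)_e(q_e-u_e)=M(x_e+q_e-g^*_e)+\frac{x_e+g^*_e}{2p_e}+\frac{(c_e-x_e)+(c_e-g^*_e)}{2(c_e-p_e)}-2 .
\]
Summing over the arcs, we get
\begin{equation}\label{eq:phi}
\langle\phi(q),q-u\rangle\ge W(q)-3m .
\end{equation}

We solve $Aq=\beta$ approximately by a primal-dual method with a price $y_C\in[-Y,Y]$ for each cut. Each variable has a \textbf{radius} that bounds its magnitude and doubles when exceeded: $P_e$ for $q_e$, and $Q_C$ for $y_C$. The current radii determine
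\begin{align*}
Q^*_e&=\max_{C:\,e\in\partial C}Q_C,\\
\tau_C&=\epsilon w(\partial C)+\gamma\bigl(P(\partial C)+|\beta_C|\bigr),\\
\pi_e&=\min\bigl\{1,\ \bigl\lceil\gamma\max\{P_e/w_e,\ w_eQ^*_e\}\bigr\rceil_2\bigr\},
\end{align*}
where $\lceil\cdot\rceil_2$ rounds up to a number $2^j$ with $j\in\mathbb Z$.

Arc $e$ is updated with probability $\pi_e$. Stability would normally require arcs with very large radii to be updated more than once per iteration. Instead, we enlarge the \textbf{tolerance} $\tau_C$ of their cuts by $\gamma P(\partial C)$, which slows the prices down. The radii will have sum $\Ot(k)$ in expectation, so the extra tolerance totals less than one unit of flow. This is why $\Ot(k)$ iterations suffice.

\begin{alg}[Direction]\label{alg:dir}
Start with $q=0$, $y=0$ and $P=w$. Let $Q_C$ be the largest number $Y2^{-j}$, with $j\ge0$ an integer, such that $Q_Cw(\partial C)\le1$. Perform $N$ iterations.
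\begin{enumerate}
\item Let $\bar y_C=\clip_{[-Y,Y]}\bigl(y_C+\frac{aQ_C}{\tau_C}(Aq-\beta)_C\bigr)$ and $\zeta=\phi(q)+A^\top\bar y$.
\item Draw $U$ uniformly from $(0,1)$, and let $S=\{e:\pi_e\ge U\}$.
\item Let $q^+_e=\clip_{D_e}\bigl(q_e-\frac{aP_e}{\pi_e\ell_e}\zeta_e\bigr)$ for $e\in S$, and $q^+_e=q_e$ otherwise. Put $\Delta=q^+-q$ and $\tilde q_e=q_e+\Delta_e/\pi_e$.
\item Let $y^+_C=\clip_{[-Y,Y]}\bigl(y_C+\frac{aQ_C}{\tau_C}(A\tilde q-\beta)_C\bigr)$.
\item Replace $(q,y)$ by $(q^+,y^+)$. Double each $P_e$ with $|q_e|>P_e$ and each $Q_C$ with $|y_C|>Q_C$. Update $Q^*$, $\tau$ and $\pi$.
\end{enumerate}
Return the average $\bar q$ of the vectors $q$ at the starts of the $N$ iterations.
\end{alg}

The quantities $P,Q,\tau,\pi$ never decrease. We always have $\pi_e\ge\gamma$, $P_e\le2k$ and $Q_C\le Y$. By the choice of $J$, each radius doubles at most $J$ times, and each $\pi_e$ takes at most $J$ values below $1$.

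\subsection{Direction algorithm analysis}

\noindent\textbf{Validity\quad}
We first bound the effect of one iteration.

\begin{lemma}\label{lem:step}
In every iteration, $|q_e|,|\Delta_e|\le P_e$ and $|y_C|,|y^+_C-y_C|\le Q_C$. Moreover,
\begin{equation}\label{eq:stable}
\sum_C\frac{a^2Q_C}{2\tau_C}\bigl(A(\tilde q-q)\bigr)_C^2\le\frac14\sum_e\frac{\ell_e}{P_e}\Delta_e^2 .
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $|q_e|\le P_e$ and $|y_C|\le Q_C$. Since $a\le\gamma$, we have $a|(Aq-\beta)_C|\le\tau_C$. So $|\bar y_C|\le2Q_C$, and
\[
\frac{|\Delta_e|}{P_e}\le\frac a{\pi_e}\Bigl(1+\frac{2hQ^*_e}{\ell_e}\Bigr).
\]
If $\pi_e<1$, then $\pi_e\ge\gamma\max\{1,Q^*_e/\ell_e\}$, so the right side is at most $(1+2h)/K\le1$. If $\pi_e=1$, it is at most $a(1+2hY/M)=a+1/(4K)\le1$.

It follows that $|\Delta_e|/\pi_e\le P_e+w_e/\gamma$. Therefore
\[
a|(A\tilde q-\beta)_C|\le a\bigl(|\beta_C|+2P(\partial C)\bigr)+w(\partial C)/K\le\tau_C ,
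\]
and $|y^+_C-y_C|\le Q_C$. A single doubling thus restores the inductive hypothesis.

For \eqref{eq:stable}, fix $e\in\partial C$. If $\pi_e<1$, then $\pi_e^2\ge\gamma^2P_eQ_C$, and so
\[
\frac{a^2Q_CP_e}{\ell_e\pi_e^2}\le\frac{w_e}{K^2}\le\frac{\epsilon w_e}{2h}.
\]
If $\pi_e=1$, the left side is at most $a^2YP_e/M=a^2P_e/(8h\gamma)\le\gamma P_e/(2h)$. The sum over $e\in\partial C$ is thus at most $\tau_C/(2h)$. By Cauchy--Schwarz,
\[
\frac{a^2Q_C}{2\tau_C}\Bigl(\sum_{e\in\partial C}\frac{|\Delta_e|}{\pi_e}\Bigr)^2\le\frac1{4h}\sum_{e\in\partial C}\frac{\ell_e}{P_e}\Delta_e^2 .
\]
Summing over $C$ proves \eqref{eq:stable}.
\end{proof}

The next lemma shows that each doubling contributes a negative term to the usual telescoping sum. These terms will bound the radii, and through them the work.

\begin{lemma}\label{lem:double}
Let $z_0=0$, $R_0>0$ and $|z_{i+1}-z_i|\le R_i$. Let $R_{i+1}=2R_i$ if $|z_{i+1}|>R_i$, and $R_{i+1}=R_i$ otherwise. Suppose that there are at most $J$ doublings, and let $0<t_0\le\dots\le t_N$. Then for every real $v$,
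\[
\sum_{i<N}\frac{t_i}{2R_i}\bigl[(z_i-v)^2-(z_{i+1}-v)^2\bigr]
\le(J+2)t_N|v|-\frac{t_0(R_N-R_0)}4+\frac{(t_N-t_0)R_N}2 .
\]
\end{lemma}

\begin{proof}
Note that $|z_i|\le R_i$. Put $\psi_i=z_i^2-2z_iv$. Summation by parts writes the left side as
\[
-\frac{t_N\psi_N}{2R_N}
+\sum_{i<N}\frac{t_i}2\Bigl(\frac1{R_{i+1}}-\frac1{R_i}\Bigr)\psi_{i+1}
+\sum_{i<N}\frac{t_{i+1}-t_i}{2R_{i+1}}\psi_{i+1}.
\]
The first term is at most $t_N|v|$, and the last sum is at most $(t_N-t_0)(R_N/2+|v|)$. A term of the middle sum is nonzero only at a doubling. There $R_i<|z_{i+1}|\le2R_i$, so the term is
\[
-\frac{t_i\psi_{i+1}}{4R_i}\le-\frac{t_0R_i}4+t_N|v|.
\]
The radii $R_i$ at the doublings sum to $R_N-R_0$.
\end{proof}

From here on, a sum $\sum_i$ runs over the iterations, and its terms use the values of that iteration. Outside such sums, $P,Q,\tau$ denote final values. Define
\[
\mathcal P=\sum_e\ell_eP_e,\qquad \mathcal Q=\sum_Cw(\partial C)Q_C,\qquad
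q^\dagger=\frac1N\sum_i\tilde q,\qquad \xi_C=\bigl(|(Aq^\dagger-\beta)_C|-\tau_C\bigr)_+ .
\]

\begin{lemma}\label{lem:energy}
$\displaystyle \E\Bigl[L\,W(\bar q)+LY\sum_C\xi_C+\frac{\mathcal P}8+\frac{\epsilon\mathcal Q}4\Bigr]\le LZ$.
\end{lemma}

\begin{proof}
Let $\mathcal D=\sum_i\sum_e\ell_e\Delta_e^2/P_e$. If $z'=\clip_D(z+\delta)$ and $v\in D$, then $(z+\delta-z')(v-z')\le0$. Equivalently,
\begin{equation}\label{eq:proj}
\delta(v-z')\le\tfrac12\bigl[(z-v)^2-(z'-v)^2-(z'-z)^2\bigr].
\end{equation}

\emph{The arcs.} Applying \eqref{eq:proj} to step 3 gives
\[
\mathbf 1_{e\in S}\,\frac a{\pi_e}\zeta_e(q^+_e-u_e)\le\frac{\ell_e}{2P_e}\bigl[(q_e-u_e)^2-(q^+_e-u_e)^2-\Delta_e^2\bigr].
\]
Condition on the past. This fixes $\zeta_e$, $\pi_e$, and the value $\hat q_e$ that $q^+_e$ takes when $e\in S$. The left side has conditional expectation $a\zeta_e(\hat q_e-u_e)$, and $\tilde q_e$ has conditional expectation $\hat q_e$. Now sum over arcs and iterations. Lemma \ref{lem:double} with $t_i=\ell_e$, together with \eqref{eq:short}, yields
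\begin{equation}\label{eq:primal}
\E\sum_ia\langle\zeta,\tilde q-u\rangle\le(J+2)\Lambda+\frac\Lambda4-\E\Bigl[\frac{\mathcal P}4+\frac{\mathcal D}2\Bigr].
\end{equation}

\emph{The cuts.} Fix $C$ and $v_C\in[-Y,Y]$. Let $\delta$ and $\tilde\delta$ be the increments before clipping in steps 1 and 4. Apply \eqref{eq:proj} to step 4 with the point $v_C$, and to step 1 with the point $y^+_C$. Adding both to
\[
(\tilde\delta-\delta)(y^+_C-\bar y_C)\le\tfrac12(\tilde\delta-\delta)^2+\tfrac12(y^+_C-\bar y_C)^2
\]
gives
\[
\tilde\delta(v_C-\bar y_C)\le\tfrac12\bigl[(y_C-v_C)^2-(y^+_C-v_C)^2\bigr]+\tfrac12(\tilde\delta-\delta)^2 .
\]
Multiply by $\tau_C/Q_C$, sum over cuts and iterations, and apply \eqref{eq:stable} and Lemma \ref{lem:double}. Initially $\tau_C\ge\epsilon w(\partial C)$ and $\sum_Cw(\partial C)Q_C\le2m$. Each $\tau_C$ grows by at most $\gamma P(\partial C)$, and
\[
\sum_C\frac{\gamma P(\partial C)\,Y}2\le\frac M{16}\sum_eP_e\le\frac{\mathcal P}{16}.
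\]
We obtain
\begin{equation}\label{eq:dual}
\sum_ia\langle A\tilde q-\beta,v-\bar y\rangle\le(J+2)\sum_C\tau_C|v_C|-\frac{\epsilon\mathcal Q}4+\frac{\epsilon m}2+\frac{\mathcal P}{16}+\frac{\mathcal D}4 .
\end{equation}
This holds for every outcome and every $v$, so $v$ may depend on the outcome. Take $v_C=Y\operatorname{sign}(Aq^\dagger-\beta)_C$ if $\xi_C>0$, and $v_C=0$ otherwise. Since $Na=L\ge J+2$,
\begin{equation}\label{eq:v}
\sum_ia\langle A\tilde q-\beta,v\rangle-(J+2)\sum_C\tau_C|v_C|\ge LY\sum_C\xi_C .
\end{equation}

\emph{The term $\phi$.} By the AM--GM inequality,
\[
a|\phi(q)_e(\tilde q_e-q_e)|\le\frac{a\ell_e|\Delta_e|}{\pi_e}\le\frac{\ell_e\Delta_e^2}{4P_e}+\mathbf 1_{e\in S}\frac{a^2\ell_eP_e}{\pi_e^2}.
\]
The last term has conditional expectation $a^2\ell_eP_e/\pi_e\le a\ell_eP_e/K$. Its expected total is therefore at most $(L/K)\E\mathcal P\le\E\mathcal P/16$. By \eqref{eq:phi} and the convexity of $W$,
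\begin{equation}\label{eq:cost}
\E\sum_ia\langle\phi(q),\tilde q-u\rangle\ge L\bigl(\E W(\bar q)-3m\bigr)-\E\Bigl[\frac{\mathcal P}{16}+\frac{\mathcal D}4\Bigr].
\end{equation}

\emph{Combining the bounds.} Since $Au=\beta$,
\[
\langle\zeta,\tilde q-u\rangle+\langle A\tilde q-\beta,v-\bar y\rangle=\langle\phi(q),\tilde q-u\rangle+\langle A\tilde q-\beta,v\rangle .
\]
Add \eqref{eq:primal} to the expectation of \eqref{eq:dual}, and substitute \eqref{eq:v} and \eqref{eq:cost}. The terms in $\mathcal D$ cancel. The quantity in the lemma is then at most
\[
3Lm+(J+2)\Lambda+\frac\Lambda4+\frac{\epsilon m}2\le3Lm+(J+3)\Lambda=LZ.\qedhere
\]
\end{proof}

\noindent\textbf{Running-time analysis\quad}
An iteration must not touch every cut, so we store the prices implicitly.

\begin{lemma}\label{lem:impl}
Algorithm \ref{alg:dir} can be implemented with $\Ot(k)$ depth and $\Ot(m+\sum_i|S|)$ work.
\end{lemma}

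\begin{proof}
List the cuts of each arc and the arcs of each cut; these lists have total size $O(hm)$. Keep the values $\pi_e$ in a static balanced binary tree with subtree maxima. Then $S$ can be listed in $\Ot(1+|S|)$ work and $\Ot(1)$ depth.

For each cut store $Q_C$, $\tau_C$, $(Aq-\beta)_C$, the last iteration in which it was processed, and its price at that time. As long as $S$ avoids $\partial C$ and $Q_C$ does not double, step 4 adds the same number $\delta$ in every iteration. After $j$ such iterations the price is $\clip_{[-Y,Y]}(y_C+j\delta)$. So in constant time we can compute both the current price and the next iteration at which $Q_C$ would double. Keep these doubling times in a second binary tree, with subtree minima.

In each iteration we process only the arcs of $S$, the at most $h|S|$ cuts that they cross, and the cuts that are due to double. Contributions to one cut are combined by sorting and summation. Both trees are updated level by level. When $Q_C$ doubles, we update $Q^*_e$ and $\pi_e$ for all $e\in\partial C$; over the whole run this costs $\Ot(Jhm)$. The running sum for $\bar q_e$ needs attention only when $q_e$ changes and at the end.

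Each iteration has depth $\Ot(1)$, and there are $N=\Ot(k)$ iterations, with $k\le m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dir}]
Every iterate has $q_e\in D_e$, so $0\le x+\bar q\le c$. All terms in Lemma \ref{lem:energy} are nonnegative. Hence
\[
\E W(\bar q)\le Z,\qquad \E\sum_C\xi_C\le Z/Y,\qquad \E\mathcal P\le8LZ,\qquad \E\mathcal Q\le4LZ/\epsilon .
\]
In every iteration $\sum_e\pi_e\le2\gamma(\mathcal P+\mathcal Q)$. Since $N\gamma=LK$, we get
\[
\E\sum_i|S|\le2LK\,\E[\mathcal P+\mathcal Q]=\Ot(Z).
\]
Lemma \ref{lem:impl} now gives the work and depth bounds.

It remains to pass from $q^\dagger$ to $\bar q$. We have $q^\dagger_e-\bar q_e=\frac1N\sum_i\Delta_e/\pi_e$. Split the iterations into maximal runs on which $\pi_e$ is constant. Within a run, the increments $\Delta_e$ telescope to at most three times the radius of the run's last iteration, in absolute value. A run with $\pi_e<1$ thus contributes at most $3w_e/\gamma$ to the sum, and there are at most $J$ such runs. The run with $\pi_e=1$ contributes at most $3P_e$. Therefore
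\[
|q^\dagger_e-\bar q_e|\le\frac{3Jw_e+3\gamma P_e}{LK}\le\epsilon w_e+\gamma P_e .
\]
It follows that
\[
|(A\bar q-\beta)_C|\le2\epsilon w(\partial C)+2\gamma P(\partial C)+\gamma|\beta_C|+\xi_C .
\]
We have $\sum_CP(\partial C)\le h\mathcal P/M$ and $\sum_C|\beta_C|\le h\|u\|_1\le h\Lambda/M$. Using $\gamma h/M=1/(8Y)$ and $\Lambda\le24Z$, we conclude that
\[
\E\ov(b-B\bar q)\le\frac{\E\mathcal P}{4Y}+\frac\Lambda{8Y}+\frac ZY\le\frac{(2L+4)Z}Y\le\frac{3LZ}Y .\qedhere
\]
\end{proof}

\section{Faster Flows via Free Backward Arcs}\label{sec:seq}

We turn to the sequential algorithm, and $m$ again counts the edges of $G$. We run Dinic's algorithm with a length function that charges for moving away from the prediction and makes moving back free.

Let $H=G_{f^0}$, with capacities $c'$. We maintain an integral vector $0\le g\le c'$ on $H$. Each arc $e=(v,v')$ of $H$ gives a \textbf{forward} arc $(v,v')$ of capacity $c'_e-g_e$ and length $1$. It also gives a \textbf{backward} arc $(v',v)$ of capacity $g_e$ and length $0$. Let $H_g$ consist of those arcs with positive capacity.

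A \textbf{round} computes the distances $\lambda$ from the source in $H_g$, in $O(m)$ time. An arc $(v,v')$ is \textbf{tight} if $\lambda(v)$ is finite and $\lambda(v')-\lambda(v)$ equals its length. The round then augments along source-to-sink paths of tight arcs until each such path contains a saturated arc.

\begin{alg}[Sequential warm-start]\label{alg:seq}
Start with $g=0$.
\begin{enumerate}
\item Merge $s$ and $t$, and let $d=-Bf^0$. Join a new source to each node with $d(v)>0$, and each node with $d(v)<0$ to a new sink. These arcs have capacity $|d(v)|$ and length $0$, and get no backward arcs. Run rounds while the sink is reachable.
\item Remove the new nodes and separate $s$ from $t$, keeping $g$ and the length rule. Run rounds from $s$ to $t$ while $t$ is reachable. Return $f^0\oplus g$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:acyclic}
In every round the tight arcs form an acyclic graph, and the round strictly increases the distance from the source to the sink.
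\end{lemma}

\begin{proof}
We show that the support of $g$ stays acyclic. At the start of a round, every support arc $(v,v')$ has $\lambda(v)\le\lambda(v')$, because of its backward arc. An arc that enters the support has $\lambda(v')=\lambda(v)+1<\infty$. So no cycle in the new support contains a new arc. Separating $s$ from $t$ creates no cycle either. A cycle of tight arcs has length zero, so it would be a reversed cycle of the support.

An arc that appears during the round is the reverse of a tight arc, and their lengths sum to $1$. So $\lambda$ rises along the new arc by strictly less than its length. Along any old arc, $\lambda$ rises by at most its length. Hence a source-to-sink path no longer than the old distance would use only old tight arcs, and no such path remains.
\end{proof}

\begin{lemma}\label{lem:remain}
Suppose that $D>0$ units remain to be sent: the unrouted supply in stage 1, or the gap to the maximum value in stage 2. Then the sink is at distance at most $\eta/D$.
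\end{lemma}

\begin{proof}
Let $g^*$ on $H$ satisfy $f^0\oplus g^*=f^*$ and $\|g^*\|_1\le\eta$. Place $(g^*_e-g_e)_+$ on the forward arc of $e$, and $(g_e-g^*_e)_+$ on its backward arc. In stage 1, also saturate the arcs at the new nodes. This is a flow of value $D$ in $H_g$, with total length $\sum_e(g^*_e-g_e)_+\le\eta$. Some path in its decomposition has length at most $\eta/D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
By Lemma \ref{lem:remain}, stage 1 ends with a feasible flow and stage 2 with a maximum flow. After $\lfloor\sqrt\eta\rfloor+1$ rounds of a stage, the distance exceeds $\sqrt\eta$, so at most $\sqrt\eta$ units remain. Each round sends at least one unit. Thus there are $O(1+\sqrt\eta)$ rounds.

The tight arcs are acyclic, so depth-first search that deletes arcs on retreat performs a round in time $O(m)$ plus the total number of arcs on its augmenting paths. By Lemma \ref{lem:remain}, each stage sends at most $\eta/j$ units at distance $j$ or more. So the flow sent over forward arcs, summed over these arcs, is at most $2\sum_{j=1}^n\eta/j=O(\eta\log n)$. Each unit sent over a backward arc cancels one of these units. Hence all augmenting paths together have $O(\eta\log n)$ arcs.
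\end{proof}

On a grid, we run the same algorithm separately on small tiles.

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Let $R=\lceil m^{1/3}\rceil$, and cut the grid into $R\times R$ tiles with a uniformly random shift. Let $H_j$ consist of the arcs of $H$ within tile $j$ and the arcs between that tile and $\{s,t\}$. Arcs between $s$ and $t$ form one more piece. Run Algorithm \ref{alg:seq} on each $H_j$, with demands $-Bf^0$ on the tile's nodes and the balancing demand on the merged node. Apply all the results to $f^0$, and test feasibility and maximality in $O(m)$ time. Alternate these steps with Algorithm \ref{alg:seq} on all of $G$, and return the first maximum flow obtained.

The vector $g^*$ is supported on at most $\eta$ arcs, and each joins two tiles with probability at most $1/R$. Suppose that none does. Then the restriction of $g^*$ to $H_j$ meets the demands of tile $j$. It has maximum value among the vectors on $H_j$ that do so, since otherwise $f^*$ could be improved. So the preceding analysis applies to each piece, with integral errors $\eta_j$ that sum to at most $\eta$, and the combined flow is maximum.

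A piece has $m_j=O(R^2)$ arcs and takes $O(m_j+R^2\eta_j)$ time, for a total of $O(m+R^2\eta)$. In the remaining case we use Theorem \ref{thm:seq}. The expected time is
\[
O\Bigl(m+R^2\eta+\min\{1,\eta/R\}\bigl(m(1+\sqrt\eta)+\eta\log n\bigr)\Bigr)=O(m+m^{2/3}\eta^{3/2}).\qedhere
\]
\end{proof}

\section{Conclusion}

A flow prediction with $\ell_1$ error $\eta$ yields an exact maximum flow in near-linear work and $\Ot(\eta)$ depth. Sequentially, it yields a deterministic algorithm with a $\sqrt\eta$ overhead, and expected linear time on grids for polynomially large errors.

Two questions remain. First, on general networks our sequential bound improves on the randomized bound of \cite{Wice} only while $\eta$ is polylogarithmic. Is $m\log^{O(1)}(2+\eta)$ time possible, with no factor of $\log m$? Second, can the depth be made sublinear in $\eta$? The zero prediction on a network of flow value one already asks for a path with $\eta$ edges. Progress for small $\eta$ would therefore have to beat breadth-first search at finding an $s$--$t$ path when a short one exists.

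\end{document}
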